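# Lifting Lipschitz functions to separable DC form: the sharp bound of $2n+1$ concave terms

Claude

*Autonomous unpublished manuscript*

**Abstract**
The rectangular algorithm minimizes a convex function minus a sum of $p$ univariate convex functions. We determine which functions on a convex body in $\mathbb R^n$ take this form when auxiliary variables, minimized over a rectangle, are allowed. They are exactly the Lipschitz functions. The number $p=2n+1$ always suffices, with a convex part that can be evaluated to any accuracy from two values of the given function. A generic continuously differentiable function admits no smaller $p$. For functions with an $\alpha$-Hölder gradient, $0<\alpha<1$, the sharp bound is $\lfloor 2n/(1+\alpha)\rfloor+1$. For each Lipschitz function, the least $p$ is determined to within one by a metric entropy exponent. On an open dense set of $C^2$ functions, it equals the largest number of negative eigenvalues of the Hessian.

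**Keywords** Global optimization · DC optimization · Lipschitz optimization · Rectangular algorithm · Nonconvexity rank

## 1 Introduction

DC optimization and Lipschitz optimization are two of the main branches of deterministic global optimization [6]. The first assumes that the objective is a difference of convex functions, and in return it provides convex relaxations. These are particularly simple for a function of the form

$$f(\mathbf x)=g(\mathbf x)-\sum_{j=1}^p h_j(x_j), \tag{1}$$

where $g$ and the $h_j$ are convex. Kuno [9] showed that the rectangular algorithm of Falk and Soland [3] minimizes (1) over a polytope, even if the rectangle constraints are dropped from the relaxations. Branching takes place in $p$ variables only, and already a uniform subdivision reaches accuracy $\epsilon$ with $O(\epsilon^{-p/2})$ convex problems (cf. [17]). The scope of the method therefore depends on two questions: which functions can be brought into this form, and with how many terms?

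Every $C^2$ function on a convex body has the form (1) with $p=n$. The abstract of [9] states this for $C^1$ functions, although its text treats the $C^2$ case. The $C^1$ statement fails, even for DC functions in the sense of Hartman [5]; an example is given in Section 2. Thach [16] showed that arbitrary closed sets can be described by DC constraints. That description uses the distance to the set, whose evaluation is itself a global problem. As for the number of terms, the theory of low-rank nonconvex structures [8] counts linear forms in the original variables. Recently, Pirani [13] identified the least curvature dimension of one component of a smooth DC decomposition with the least rank of a positive semidefinite matrix dominating all Hessians.

In this paper, we use the fact that the algorithm accepts auxiliary variables. We call the least number of univariate concave terms in a formulation with such variables the *rank* of $f$. Our main result is the following.

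> A function on a convex body in $\mathbb R^n$ has finite rank if and only if it is Lipschitz. Its rank is then at most $2n+1$, and a generic $C^1$ function has rank exactly $2n+1$.

The upper bound is constructive and requires only a Lipschitz constant and function values. Hence every Lipschitz minimization problem over a polytope is an instance of the problem in [9]. The largest ranks in the standard classes are listed in Table 1.

**Table 1** Largest rank of a function on a convex body in $\mathbb R^n$

| Class | Largest rank |
|---|---|
| Lipschitz, or $C^1$ | $2n+1$ |
| $\alpha$-Hölder gradient, $0<\alpha<1$ | $\lfloor 2n/(1+\alpha)\rfloor+1$ |
| Lipschitz gradient, or difference of two convex functions finite on $\mathbb R^n$ | $n$ |

The last row follows easily from classical facts, and the first two rows are the substance. We also study the rank of an individual function. For Lipschitz $f$, it lies between $2\delta$ and $\lfloor2\delta\rfloor+1$, where $\delta$ is the infimum of the box dimensions of families of convex functions with lower envelope $f$. For an open dense set of $C^2$ functions, it is the largest number of negative eigenvalues of the Hessian. This last formula can fail by an arbitrarily large amount for degenerate quartic polynomials.

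The main result resembles Kolmogorov's superposition theorem [7], where $2n+1$ terms are also sufficient and, by Sternfeld [15], necessary. We use neither theorem. Our construction adapts Whitney's device of a smooth map that is not constant on its critical set [18]. The obstruction at $2n$ terms is related to the endpoint version of Sard's theorem [2] and to its quantitative forms [19], but we derive it directly from the Brunn–Minkowski inequality. Lemma 5.1 is a variant of a result of Balka and Keleti [1], and our use of two-point inequalities is akin to the midpoint argument in [10].

The rest of the paper is arranged as follows. Section 2 defines the rank and expresses it through Jensen's inequality. Section 3 constructs the formulation with $2n+1$ terms and bounds the work of the rectangular algorithm on it. Section 4 proves the lower bounds. Section 5 treats individual functions and completes Table 1.

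## 2 DC optimization and separable lifts

Throughout, $X\subset\mathbb R^n$ is a convex body, i.e., a compact convex set with nonempty interior, and $\|\cdot\|$ is the Euclidean norm.

We first see why auxiliary variables are needed. The function $f(\mathbf x)=-|x_1-x_2|^{3/2}$ is concave and $C^1$. Suppose that $g=f+h_1(x_1)+h_2(x_2)$ is convex on $[0,1]^2$ for convex $h_1,h_2$. Univariate convex functions have second-order expansions almost everywhere, so both $h_j$ have one at some $t\in(0,1)$. Then

$$g(t+s,t-s)+g(t-s,t+s)-2g(t,t)=-2(2s)^{3/2}+O(s^2),$$

which is negative for small $s>0$. This is a contradiction.

A *separable lift* of $f:X\to\mathbb R$ with $p$ terms is a representation

$$f(\mathbf x)=\min_{\mathbf y\in M}\Big\{g(\mathbf x,\mathbf y)-\sum_{j=1}^p h_j(y_j)\Big\},\qquad \mathbf x\in X, \tag{2}$$

where $M\subset\mathbb R^p$ is a compact rectangle, and $g:\mathbb R^{n+p}\to\mathbb R$ and $h_j:\mathbb R\to\mathbb R$ are convex. The *rank* $\operatorname{rk}f$ is the least $p\ge0$ for which (2) is possible, and is $\infty$ if there is none. Given (2), the minimization of $f$ over any polytope $D\subset X$ becomes

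$$\left|\begin{array}{ll}\text{minimize}& g(\mathbf x,\mathbf y)-\sum_{j=1}^p h_j(y_j)\\ \text{subject to}&(\mathbf x,\mathbf y)\in D\times M,\end{array}\right. \tag{3}$$

which is the problem studied in [9].

Since $g$ is Lipschitz on $X\times M$, every function of finite rank is Lipschitz. The rank does not increase under restriction to a smaller convex body. It is unchanged by positive scaling, by adding an affine function, and by invertible affine changes of variables.

### 2.1 A variance criterion

All random vectors below take finitely many values. For a random vector $\xi$ in $X$, let

$$J_f(\xi)=f(\mathrm E\xi)-\mathrm Ef(\xi)$$

be the violation of Jensen's inequality. For a map $\Phi$ into $\mathbb R^p$, write

$$\operatorname{Var}\Phi(\xi)=\mathrm E\|\Phi(\xi)-\mathrm E\Phi(\xi)\|^2=\tfrac12\mathrm E\|\Phi(\xi)-\Phi(\xi')\|^2,$$

where $\xi'$ always denotes an independent copy of $\xi$.

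**Proposition 2.1** *For a Lipschitz function $f$ on $X$, the following are equivalent:*

(a) $\operatorname{rk}f\le p$.

(b) *On $X$, we have $f(\mathbf x)=\min_{\mathbf y\in M}\{g(\mathbf x,\mathbf y)-h(\mathbf y)\}$ for a compact convex set $M\subset\mathbb R^p$ and convex functions $g:\mathbb R^{n+p}\to\mathbb R\cup\{+\infty\}$ and $h:\mathbb R^p\to\mathbb R$.*

(c) *There is a bounded map $\Phi:X\to\mathbb R^p$ such that*

$$J_f(\xi)\le\operatorname{Var}\Phi(\xi)\quad\text{for every }\xi\text{ in }X. \tag{4}$$

(d) *There is a lift (2) with $h_j(y_j)=y_j^2$ for $j=1,\dots,p$.*

*Proof* The implications (d)⇒(a)⇒(b) are immediate.

Assume (b). For each $\mathbf x$, choose a minimizer $\mathbf y(\mathbf x)$ and a subgradient $\mathbf v(\mathbf x)\in\partial h(\mathbf y(\mathbf x))$. Both maps are bounded. Put $\mathbf y=\mathbf y(\xi)$ and $\mathbf v=\mathbf v(\xi)$. By the convexity of $g$,

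$$f(\mathrm E\xi)\le g(\mathrm E\xi,\mathrm E\mathbf y)-h(\mathrm E\mathbf y)\le \mathrm Ef(\xi)+\mathrm Eh(\mathbf y)-h(\mathrm E\mathbf y).$$

The subgradient inequality then gives

$$J_f(\xi)\le \mathrm E\,\mathbf v^{\mathsf T}(\mathbf y-\mathrm E\mathbf y)=\mathrm E(\mathbf v-\mathrm E\mathbf v)^{\mathsf T}(\mathbf y-\mathrm E\mathbf y)\le\operatorname{Var}\frac{\mathbf y+\mathbf v}{2}.$$

Thus (c) holds with $\Phi=(\mathbf y+\mathbf v)/2$.

Assume (c), and let $M$ be a rectangle containing $\Phi(X)$. Let $L$ be a Lipschitz constant of $f$ on $X$, and $L'$ one of $\|\mathbf y\|^2$ on $M$. Define

$$g(\mathbf x,\mathbf y)=\inf_\xi\Big\{\mathrm E\big[f(\xi)+\|\Phi(\xi)\|^2\big]+L\|\mathbf x-\mathrm E\xi\|+L'\|\mathbf y-\mathrm E\Phi(\xi)\|\Big\}.$$

This function is finite. It is convex because expectations are affine under mixing of distributions. By (4), the first term in braces is at least $f(\mathrm E\xi)+\|\mathrm E\Phi(\xi)\|^2$. Hence $g(\mathbf x,\mathbf y)\ge f(\mathbf x)+\|\mathbf y\|^2$ on $X\times M$. Taking $\xi\equiv\mathbf x$ shows that equality holds at $\mathbf y=\Phi(\mathbf x)$. This proves (d). □

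Thus separability of the subtrahend costs nothing. Our lower bounds on the rank also apply to formulations with a nonseparable subtrahend and with convex constraints coupling $\mathbf x$ and $\mathbf y$. For two-point distributions, (4) implies

$$f\big((1-t)\mathbf x+t\mathbf x'\big)-(1-t)f(\mathbf x)-tf(\mathbf x')\le\tfrac14\|\Phi(\mathbf x)-\Phi(\mathbf x')\|^2,\qquad 0\le t\le1. \tag{5}$$

**Corollary 2.2** *If $f(\mathbf x)=g_0(\mathbf x)-h(\mathbf B\mathbf x)$, where $\mathbf B\in\mathbb R^{p\times n}$ and $g_0,h$ are finite convex functions, then $\operatorname{rk}f\le p$.*

*Proof* In (b), let $M=\mathbf BX$, and let $g(\mathbf x,\mathbf y)$ be $g_0(\mathbf x)$ if $\mathbf y=\mathbf B\mathbf x$ and $+\infty$ otherwise. □

An explicit lift comes from Moreau's envelope $e(\mathbf y)=\min_{\mathbf z}\{h(\mathbf z)+\frac12\|\mathbf y-\mathbf z\|^2\}$ [11]:

$$f(\mathbf x)=\min_{\mathbf y}\Big\{g_0(\mathbf x)+\tfrac12\|\mathbf B\mathbf x-\mathbf y\|^2+\big(\tfrac12\|\mathbf y\|^2-e(\mathbf y)\big)-\tfrac12\sum_{j=1}^py_j^2\Big\}.$$

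Here $\frac12\|\mathbf y\|^2-e(\mathbf y)$ is convex, and the minimum is attained on $\mathbf B\mathbf x+\partial h(\mathbf B\mathbf x)$. In particular, the example at the start of this section has rank one.

## 3 A lift with $2n+1$ terms

Let $f$ be $L$-Lipschitz with $L>0$. After scaling, we may assume $X\subset[0,1]^n$. Composing $f$ with the projection onto $X$ extends it to $[0,1]^n$ with the same constant.

The idea is to map a Cantor set $K\subset\mathbb R^{2n+1}$ onto $[0,1]^n$ so that distances are at most squared. Along such a map, $f$ varies only to second order, and its nonconvexity can be absorbed by a quadratic term.

### 3.1 Construction of the lift

Put $p=2n+1$, $m=4n$ and $b=4n+2$. Since $(b/m)^{2n}=(1+\frac1{2n})^{2n}<4\le m$, we have

$$b^{2n}\le m^p. \tag{6}$$

We index cubes by words $w$ over an alphabet of $b^{2n}$ letters, and write $|w|$ for the length of $w$.

In $\mathbb R^n$, let $Q_\emptyset=[0,1]^n$, and divide each $Q_w$ into $b^{2n}$ congruent cubes $Q_{wi}$. Let $\mathbf c_w$ be the center of $Q_w$. For $|w|=k$, the diameter of $Q_w$ is $d_k=\sqrt n\,b^{-2k}$.

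In $\mathbb R^p$, let $M=M_\emptyset=[0,1]^p$, and divide each $M_w$ into $m^p$ congruent cubes. By (6), we can assign a different one of them, $N_{wi}$, to each letter $i$. Let $M_{wi}$ be $N_{wi}$ shrunk about its center by the factor $m/b$. Then $M_w$ has edge length $b^{-|w|}$, and the cubes $M_w$ of one level are disjoint. Let

$$K=\bigcap_{k\ge0}\ \bigcup_{|w|=k}M_w .$$

Fix a $C^2$ function $\chi:\mathbb R^p\to[0,1]$ that equals one on $[-\frac12,\frac12]^p$ and vanishes outside $\frac bm[-\frac12,\frac12]^p$. Let $\kappa$ be the maximum operator norm of its Hessian. For $w\neq\emptyset$, let $\chi_w$ be the translated and scaled copy of $\chi$ that equals one on $M_w$ and vanishes outside $N_w$. Its Hessian has norm at most $\kappa b^{2|w|}$ and vanishes outside $\operatorname{int}(N_w)\setminus M_w$. These last sets are pairwise disjoint, over all levels.

Set $z_w=f(\mathbf c_w)+2Ld_{|w|}$, and define

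$$\mathbf q(\mathbf y)=\mathbf c_\emptyset+\sum_{w,i}\chi_{wi}(\mathbf y)(\mathbf c_{wi}-\mathbf c_w),\qquad F(\mathbf y)=z_\emptyset+\sum_{w,i}\chi_{wi}(\mathbf y)(z_{wi}-z_w).$$

For $|w|=k$, we have

$$\|\mathbf c_{wi}-\mathbf c_w\|\le\tfrac12d_k,\qquad |z_{wi}-z_w|\le\tfrac52Ld_k. \tag{7}$$

At each point, at most one term per level is nonzero. Hence both series converge uniformly. Finally, let

$$g(\mathbf x,\mathbf y)=F(\mathbf y)+L\|\mathbf x-\mathbf q(\mathbf y)\|+\rho\|\mathbf y\|^2,\qquad \rho=\tfrac32\kappa b^2\sqrt n\,L. \tag{8}$$

**Lemma 3.1** *The function $g$ is convex on $\mathbb R^{n+p}$.*

*Proof* Let $\|\mathbf u\|\le L$, and consider a partial sum of the series for $F-\mathbf u^{\mathsf T}\mathbf q$. At any point, at most one of its terms has a nonzero Hessian. By (7), the norm of that Hessian is at most $\kappa b^{2k+2}\cdot3Ld_k=2\rho$. The partial sum therefore becomes convex when $\rho\|\mathbf y\|^2$ is added, and so does the limit. It follows that

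$$g(\mathbf x,\mathbf y)=\max_{\|\mathbf u\|\le L}\big\{\mathbf u^{\mathsf T}\mathbf x+F(\mathbf y)-\mathbf u^{\mathsf T}\mathbf q(\mathbf y)+\rho\|\mathbf y\|^2\big\}$$

is a maximum of convex functions. □

**Lemma 3.2** *We have $\mathbf q(K)=[0,1]^n$ and $F=f\circ\mathbf q$ on $K$. Moreover, with $\mu=\sqrt n\,L/(pb^2)$,*

$$F(\mathbf y)\ge f(\mathbf q(\mathbf y))+\mu\operatorname{dist}(\mathbf y,K)^2,\qquad\mathbf y\in M.$$

*Proof* Each point $\mathbf y\in K$ corresponds to an infinite word, with prefixes $w_k$. The series telescope, giving $\mathbf q(\mathbf y)=\lim\mathbf c_{w_k}$ and $F(\mathbf y)=\lim z_{w_k}=f(\mathbf q(\mathbf y))$. Every point of $[0,1]^n$ is such a limit.

Now let $\mathbf y\in M\setminus K$. Let $w$ be the longest word with $\mathbf y\in M_w$, and put $k=|w|$. Beyond the prefixes of $w$, at most one cutoff $\chi_{wi}$ is nonzero at $\mathbf y$. Hence, for some $i$ and $t\in[0,1]$,

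$$\mathbf q(\mathbf y)=(1-t)\mathbf c_w+t\mathbf c_{wi},\qquad F(\mathbf y)=(1-t)z_w+tz_{wi}.$$

The Lipschitz condition and (7) give

$$f(\mathbf q(\mathbf y))\le(1-t)f(\mathbf c_w)+tf(\mathbf c_{wi})+t(1-t)Ld_k.$$

Therefore $F(\mathbf y)-f(\mathbf q(\mathbf y))\ge(1-t)Ld_k+2tLd_{k+1}\ge Ld_{k+1}$. Since $M_w$ meets $K$, we have $\operatorname{dist}(\mathbf y,K)^2\le pb^{-2k}$, and the inequality follows. □

**Theorem 3.3** *A function on $X$ has finite rank if and only if it is Lipschitz. In that case, with the normalization above and $g$ as in (8),*

$$f(\mathbf x)=\min_{\mathbf y\in[0,1]^{2n+1}}\Big\{g(\mathbf x,\mathbf y)-\rho\sum_{j=1}^{2n+1}y_j^2\Big\},\qquad\mathbf x\in X.$$

*At any point, $g$ can be evaluated within $\eta>0$ from at most two values of $f$.*

*Proof* Necessity was noted in Section 2. By Lemma 3.2 and the Lipschitz condition,

$$g(\mathbf x,\mathbf y)-\rho\|\mathbf y\|^2\ge f(\mathbf x)+\mu\operatorname{dist}(\mathbf y,K)^2\quad\text{on }X\times M. \tag{9}$$

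The left side equals $f(\mathbf x)$ for any $\mathbf y\in K$ with $\mathbf q(\mathbf y)=\mathbf x$. Together with Lemma 3.1, this proves the representation. Truncating both series at level $k$ changes $g$ by $O(Ld_k)$. The truncated sum for $F$ telescopes to an expression in at most two of the numbers $z_w$. □

Note that $K$ and $\mathbf q$ do not depend on $f$, and $\rho$ depends only on $n$ and $L$.

### 3.2 Behavior of the rectangular algorithm on the lift

A uniform subdivision of $M$ needs $O(\epsilon^{-n-1/2})$ convex problems. Pruning removes the extra half in the exponent.

Let $D\subset X$ be a nonempty polytope, and let $f^*=\min_Df$. Consider a rectangle $S\subset M$ with center $\mathbf s$ and half-diagonal $r$. Replacing each $y_j^2$ by its secant, and omitting the constraint $\mathbf y\in S$ as in [9], gives the lower bound

$$\beta(S)=\min_{(\mathbf x,\mathbf y)\in D\times M}\big\{g(\mathbf x,\mathbf y)-\rho\|\mathbf y\|^2+\rho\|\mathbf y-\mathbf s\|^2-\rho r^2\big\}. \tag{10}$$

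The solutions of these convex problems update the incumbent value $\bar z$ of (3). A rectangle is discarded when $\bar z-\beta(S)\le\epsilon$.

**Proposition 3.4** *Suppose that the relaxations (10) are solved exactly, and that a remaining rectangle with the smallest bound is always bisected along a longest edge. Then the algorithm finds an $\epsilon$-optimal solution of $\min_Df$ after $O(1+(L/\epsilon)^n)$ relaxations. The implied constant depends only on $n$.*

*Proof* Once (10) is solved, we have $\bar z\le\beta(S)+\rho r^2$. Hence $S$ is bisected only if $r^2>\epsilon/\rho$.

A bisected rectangle also satisfies $\beta(S)\le f^*$. Indeed, some rectangle $S^*$ of the current partition contains an optimal $\mathbf y$, so $\beta(S^*)\le f^*$. If $S^*$ remains, then $\beta(S)\le\beta(S^*)$. If it has been discarded, then $\beta(S)<\bar z-\epsilon\le\beta(S^*)$.

On the other hand, (9) gives

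$$\beta(S)\ge f^*+\frac{\mu\rho}{\mu+\rho}\operatorname{dist}(\mathbf s,K)^2-\rho r^2.$$

Since $\rho/\mu$ depends only on $n$, a bisected rectangle lies within distance $O(r)$ of $K$. The set $K$ is covered by $b^{2nk}$ cubes of edge $b^{-k}$ for every $k$, so this neighborhood has volume $O(r^{p-2n})$. The rectangles of one depth have the same $r$, disjoint interiors, and volume $\Omega(r^p)$. Thus $O(r^{-2n})$ of them are bisected. Since $r$ halves every $p$ depths, summing over $r>\sqrt{\epsilon/\rho}$ gives the bound. At termination, $\bar z\le f^*+\epsilon$, and (9) shows that the incumbent $\mathbf x$ satisfies $f(\mathbf x)\le\bar z$. □

The exponent $n$ is the one that governs the worst-case number of function evaluations in Lipschitz minimization [12]. Proposition 3.4 counts relaxations, however, and we make no claim about practical running time.

## 4 Minimality of the number of terms

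The set $K$ above has dimension $2n$, so one might hope that $2n$ terms suffice. We show that they do not. We use the Brunn–Minkowski inequality [4]: for nonempty bounded open sets $U,V\subset\mathbb R^p$,

$$\operatorname{vol}(U+V)^{1/p}\ge\operatorname{vol}(U)^{1/p}+\operatorname{vol}(V)^{1/p}.$$

Fix $0\le\alpha<1$, and put $\gamma=1+\alpha$. Choose $\theta\in(1,2/\gamma)$, and let

$$\ell_k=c\,2^{-k}k^{-\theta},\qquad r_k=2^{-k\gamma/2}k^{-1},\qquad k\ge1,$$

where $c>0$ is so small that $\sum_k2^{k-1}\ell_k<1$. Starting from $[0,1]$, remove at step $k$ an open interval of length $\ell_k$ from the middle of each of the $2^{k-1}$ remaining intervals. Let $C$ be the resulting Cantor set.

On each gap $(a,a+\ell_k)$ removed at step $k$, define

$$\varphi(t)=r_k^2\,\psi\big((t-a)/\ell_k\big),\qquad\psi(s)=16s^2(1-s)^2,$$

and let $\varphi=0$ elsewhere on $\mathbb R$. Finally, let

$$f_\alpha(\mathbf x)=\sum_{i=1}^n\varphi(x_i).$$

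**Lemma 4.1** *The function $f_\alpha$ is $C^1$ on $\mathbb R^n$. If $\alpha>0$, its gradient is $\alpha$-Hölder.*

*Proof* On the closure of a gap of step $k$, we have $|\varphi''|\le32r_k^2/\ell_k^2$. Hence, for $t,t'$ in this closure,

$$|\varphi'(t)-\varphi'(t')|\le32\,r_k^2\ell_k^{-\gamma}|t-t'|^\alpha=32\,c^{-\gamma}k^{\theta\gamma-2}|t-t'|^\alpha.$$

The coefficient tends to zero, because $\theta\gamma<2$. Each bump vanishes together with its derivative at the ends of its gap, and the gaps are disjoint. So the sum of the bumps converges in $C^1$, and $\varphi'=0$ outside the gaps. For points not in the closure of a common gap, comparison with the gap endpoints between them gives the global Hölder estimate. □

**Lemma 4.2** *On $[0,1]^n$, we have $\operatorname{rk}f_\alpha>2n/\gamma$.*

*Proof* Otherwise, Proposition 2.1 gives a bounded map $\Phi$ satisfying (4), with values in $\mathbb R^p$ for $p=\lfloor2n/\gamma\rfloor\ge1$.

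Call the intersection of $C^n$ with a product of intervals remaining after step $k$ a *cluster of level $k$*. Each cluster is the union of $2^n$ nonempty clusters of the next level.

Let $\mathbf x$ and $\mathbf x'$ lie in different clusters of level $k$. In some coordinate, they are separated by a gap of a step $j\le k$. The segment between them contains a point at which this coordinate is the midpoint of the gap. At that point $f_\alpha\ge r_j^2\ge r_k^2$, whereas $f_\alpha(\mathbf x)=f_\alpha(\mathbf x')=0$. By (5),

$$\|\Phi(\mathbf x)-\Phi(\mathbf x')\|\ge2r_k. \tag{11}$$

Let $B$ be the open unit ball of $\mathbb R^p$, and normalize volume so that $\operatorname{vol}(B)=1$. For a cluster $A$ of level $k$, put $U_A=\Phi(A)+r_kB$. These sets are bounded and open. By (11), those of one level are disjoint. Moreover,

$$U_A=\Big(\bigcup_{A'}U_{A'}\Big)+(r_k-r_{k+1})B,$$

where $A'$ runs over the $2^n$ clusters of level $k+1$ in $A$.

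Let $v_k$ be the minimum of $\operatorname{vol}(U_A)^{1/p}$ over the clusters of level $k$. Since $r_{k+1}\le r_k/\sqrt2$, the Brunn–Minkowski inequality gives

$$v_k\ge2^{n/p}v_{k+1}+r_k-r_{k+1}\ge2^{\gamma/2}v_{k+1}+\tfrac14r_k.$$

Iterating, we obtain

$$v_1\ge\frac14\sum_{k\ge1}2^{(k-1)\gamma/2}r_k=\frac{2^{-\gamma/2}}4\sum_{k\ge1}\frac1k=\infty.$$

This contradicts the boundedness of $\Phi$. □

Let $C^1(X)$ be the Banach space of continuous functions on $X$ whose gradient extends continuously from the interior to $X$. Its norm is $\max|f|+\max\|\nabla f\|$. Its members are Lipschitz, since $X$ is convex.

**Theorem 4.3** *For every convex body $X\subset\mathbb R^n$, the following hold:*

(a) *For $0<\alpha<1$, some function on $X$ with an $\alpha$-Hölder gradient has rank at least $\lfloor2n/(1+\alpha)\rfloor+1$.*

(b) *The functions of rank exactly $2n+1$ contain a dense $G_\delta$ subset of $C^1(X)$.*

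*Proof* (a) Transfer $f_\alpha$ by a similarity that takes $[0,1]^n$ into $X$, and apply Lemmas 4.1 and 4.2.

(b) For $R=1,2,\dots$, let $\mathcal S_R$ consist of those $f\in C^1(X)$ that satisfy (4) for some $\Phi:X\to[-R,R]^{2n}$. By Proposition 2.1, the union of these sets is the set of functions of rank at most $2n$.

Each $\mathcal S_R$ is closed. Indeed, let $f^i\to f$ with $f^i\in\mathcal S_R$, and let $\Phi^i$ be the corresponding maps. By Tychonoff's theorem, a subnet of $(\Phi^i)$ converges pointwise. Each inequality (4) involves finitely many points, and therefore passes to the limit.

Each $\mathcal S_R$ also has empty interior. Let $f\in C^1(X)$, and let $a$ be its affine Taylor polynomial at an interior point $\mathbf x^0$. Take a smooth function $\zeta$ of compact support that equals one on the unit ball. Then

$$f_r(\mathbf x)=f(\mathbf x)-\zeta\big((\mathbf x-\mathbf x^0)/r\big)\big(f(\mathbf x)-a(\mathbf x)\big)$$

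tends to $f$ in $C^1(X)$ as $r\downarrow0$, and is affine on a small cube in $X$. Transfer the function $f_0$ of Lemma 4.2 to this cube, and add an arbitrarily small positive multiple of it to $f_r$. The sum has rank greater than $2n$ on the cube, and hence on $X$.

The assertion now follows from Baire's theorem and Theorem 3.3. □

## 5 The rank of an individual function

### 5.1 Rank and metric entropy

The *dimension* of a pseudometric space will mean its upper box dimension,

$$\limsup_{\epsilon\downarrow0}\frac{\log N(\epsilon)}{\log(1/\epsilon)},$$

where $N(\epsilon)$ is the least size of an $\epsilon$-net. We equip families of bounded convex functions on $X$ with the uniform norm, and define

$$\delta(f)=\inf\Big\{\dim\mathcal F\ \Big|\ \mathcal F\text{ is such a family and } f(\mathbf x)=\inf_{u\in\mathcal F}u(\mathbf x)\text{ on }X\Big\}.$$

This number has a direct meaning for optimization. Minimizing each member of an $\epsilon$-net of $\mathcal F$ over a convex set $D\subset X$ gives $\inf_Df$ within $\epsilon$. Thus $\mathcal F$ is a scheme of convex subproblems that serves all convex feasible sets and all accuracies, and $\dim\mathcal F$ is the exponent of its size.

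We need an embedding lemma. Results of this type are proved in [1]; we include a proof of the form used here.

**Lemma 5.1** *Let $(Z,d)$ be a pseudometric space of dimension less than the integer $p\ge1$. Then there is a bounded map $\Phi:Z\to\mathbb R^p$ with $\|\Phi(z)-\Phi(z')\|\ge d(z,z')$ for all $z,z'$.*

*Proof* We may assume that $Z$ has diameter at most one. Choose $s<p$ and $A$ with $N(\epsilon)\le A\epsilon^{-s}$ for $\epsilon\le1$. Then choose $R\ge2$ with $6^pR^{s-p}<1$.

Let $Z_k$ be an $R^{-k}$-net of size at most $AR^{ks}$, with $Z_0$ a single point. Join each point of $Z_{k+1}$ to a parent in $Z_k$ within distance $R^{-k}$. This defines a locally finite tree. A node of $Z_j$ within $R^{-j}$ of $z$ has all its ancestors $v_k$ within $2R^{-k}$ of $z$. By König's lemma, each $z$ therefore has an infinite branch $(v_k)$ with $d(z,v_k)\le2R^{-k}$. Fix one such branch for each $z$.

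For a node $v$ of level $k$, let $n_j(v)$ be the number of its descendants of level $j$, with $n_k(v)=1$. Define $\sigma(v)$ by

$$\sigma(v)^p=\sum_{j\ge k}6^{p(j-k)}R^{-jp}\,n_j(v).$$

The series converges by the choice of $R$. We have $\sigma(v)\ge R^{-k}$ and $\sigma(v)^p\ge\sum_{v'}(6\sigma(v'))^p$, where $v'$ runs over the children of $v$.

We now assign to each $v$ a closed cube $T_v\subset\mathbb R^p$ of edge $\sigma(v)$, starting at the root. For each child $v'$ of $v$, choose a length $2^{-i}\sigma(v)$ in $[3\sigma(v'),6\sigma(v'))$, with $i$ a positive integer. Cubes with these edge lengths have total volume at most that of $T_v$. Taken in decreasing order of size, they can be placed as dyadic subcubes of $T_v$ with disjoint interiors. Put $T_{v'}$ at the center of its subcube. The cubes of different children are then at distance at least $R^{-k-1}$.

Let $\Phi_0(z)$ be a point common to all cubes along the branch of $z$. If the branches of $z$ and $z'$ last agree at level $k$, then

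$$d(z,z')\le4R^{-k}\le4R\,\|\Phi_0(z)-\Phi_0(z')\|.$$

If they always agree, then $d(z,z')=0$. So $\Phi=4R\,\Phi_0$ has the required property. □

**Theorem 5.2** *Let $f$ be a Lipschitz function on $X$.*

(a) *It holds that $2\delta(f)\le\operatorname{rk}f\le\lfloor2\delta(f)\rfloor+1$. In particular, $\operatorname{rk}f=\lceil2\delta(f)\rceil$ if $2\delta(f)$ is not an integer.*

(b) *If $\nabla f$ is $\alpha$-Hölder with $0<\alpha<1$, then $\operatorname{rk}f\le\lfloor2n/(1+\alpha)\rfloor+1$. If $\nabla f$ is Lipschitz, then $\operatorname{rk}f\le n$.*

*Proof* Suppose that $d$ is a pseudometric on $X$ of dimension less than $p$, and that

$$J_f(\xi)\le\mathrm E\,d(\xi,\xi')^2\quad\text{for every }\xi. \tag{12}$$

Then the map of Lemma 5.1, multiplied by $\sqrt2$, satisfies (4). Hence $\operatorname{rk}f\le p$. We use this observation in both parts.

(a) Let $p=\operatorname{rk}f$, which is finite by Theorem 3.3. If $p=0$, then $f$ is convex and $\delta(f)=0$. Otherwise, take $\Phi$ as in (4), with values in a half-open cube of edge $\sigma$. Subdivide this cube dyadically into half-open cells.

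For a cell $T$ of level $k$, let $l_T(\mathbf x)\le k$ be the level of the smallest cell containing both $T$ and $\Phi(\mathbf x)$. Put

$$u_T(\mathbf x)=f(\mathbf x)+p\sigma^24^{-l_T(\mathbf x)},\qquad f_T(\mathbf x)=\inf\{\mathrm Eu_T(\xi)\mid\mathrm E\xi=\mathbf x\}.$$

The function $f_T$ is convex, and $f_T\le u_T$. If $\mathbf t$ is the center of $T$, then $u_T\ge f+\|\Phi-\mathbf t\|^2$. Since $\mathrm E\|\Phi(\xi)-\mathbf t\|^2\ge\operatorname{Var}\Phi(\xi)$, inequality (4) gives $f_T\ge f$. Letting $T$ shrink to $\Phi(\mathbf x)$ shows that $f=\inf_Tf_T$.

If $T'\subset T$ and $T$ has level $k$, then $|u_T-u_{T'}|\le p\sigma^24^{-k}$ everywhere. The same bound then holds for $|f_T-f_{T'}|$. The cells of level at most $k$ thus give a $p\sigma^24^{-k}$-net of the family $\{f_T\}$, of size at most $2^{kp+1}$. Therefore $\delta(f)\le p/2$.

Conversely, let $p=\lfloor2\delta(f)\rfloor+1$, and choose a family $\mathcal F$ with lower envelope $f$ and $\dim\mathcal F<p/2$. Its uniform closure is compact, consists of convex functions, and has the same dimension and envelope. For each $\mathbf x$, it therefore contains a function $u_{\mathbf x}\ge f$ with $u_{\mathbf x}(\mathbf x)=f(\mathbf x)$. The pseudometric

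$$d(\mathbf x,\mathbf x')=\|u_{\mathbf x}-u_{\mathbf x'}\|_\infty^{1/2}$$

has dimension at most $2\dim\mathcal F<p$. For any $\mathbf x'\in X$,

$$f(\mathrm E\xi)\le u_{\mathbf x'}(\mathrm E\xi)\le\mathrm Eu_{\mathbf x'}(\xi)\le\mathrm Ef(\xi)+\mathrm E\,d(\xi,\mathbf x')^2.$$

Averaging over $\mathbf x'=\xi'$ gives (12).

(b) Let $0<\alpha\le1$, and let $H$ be a Hölder constant of $\nabla f$. Expand $f$ at $\mathrm E\xi$. The linear term has mean zero, so

$$J_f(\xi)\le H\,\mathrm E\|\xi-\mathrm E\xi\|^{1+\alpha}\le H\,\mathrm E\|\xi-\xi'\|^{1+\alpha}.$$

Thus (12) holds for $d(\mathbf x,\mathbf x')=\sqrt H\|\mathbf x-\mathbf x'\|^{(1+\alpha)/2}$, which has dimension at most $2n/(1+\alpha)$. For $\alpha=1$, the first inequality is already (4) with $\Phi(\mathbf x)=\sqrt H\,\mathbf x$. □

Part (a) shows that the form (3) is universal in the following sense. If a family of convex functions with lower envelope $f$ has $\epsilon$-nets of size $O(\epsilon^{-s})$, then $f$ has a lift with $\lfloor2s\rfloor+1$ terms. Uniform subdivision of that lift loses at most one half in the exponent.

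### 5.2 Twice differentiable functions

For smooth functions, the rank can usually be read from the Hessian. The reason is that lifts on pieces of $X$ can be joined without adding terms.

**Lemma 5.3** *Let $f$ be Lipschitz on $X=A_1\cup\dots\cup A_N$, and let $p\ge1$. Suppose that, for each $i$, a bounded map $\Phi_i:A_i\to\mathbb R^p$ satisfies (4) for all $\xi$ with values in $A_i$. Then $\operatorname{rk}f\le p$.*

*Proof* We may make the sets $A_i$ disjoint; they need not be convex. Translate the maps $\Phi_i$ so that their images are at mutual distance at least one. Let $\Phi=\Phi_i$ on $A_i$, and put $R=\sup\|\Phi\|$. Let $L$ be a Lipschitz constant of $f$, and $\Delta$ the diameter of $X$.

Given $\xi$, let $1-q$ be the largest of the probabilities of the events $\xi\in A_i$. Let $\eta$ be $\xi$ conditioned on such an event. Then $\|\mathrm E\xi-\mathrm E\eta\|\le q\Delta$ and $|\mathrm Ef(\xi)-\mathrm Ef(\eta)|\le qL\Delta$. Hence

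$$J_f(\xi)\le J_f(\eta)+2qL\Delta\le(1-q)\operatorname{Var}\Phi(\eta)+q(R^2+2L\Delta).$$

The first term on the right is at most $\operatorname{Var}\Phi(\xi)$. Also, $\xi$ and $\xi'$ lie in different sets $A_i$ with probability at least $q$, so $q\le2\operatorname{Var}\Phi(\xi)$. A constant multiple of $\Phi$ therefore satisfies (4) on all of $X$. □

Let $f$ be $C^2$ on a neighborhood of $X$. Denote by $\nu(f)$ the largest number of negative eigenvalues of $\nabla^2f(\mathbf x)$ for $\mathbf x\in X$. Denote by $\bar\nu(f)$ the largest number of nonpositive eigenvalues.

**Theorem 5.4** *For such $f$, we have $\nu(f)\le\operatorname{rk}f\le\bar\nu(f)$. The three numbers coincide on a set of functions that is open and dense with respect to the $C^2$ norm on $X$.*

*Proof* Let $\nu=\nu(f)\ge1$. By continuity, the Hessian has $\nu$ negative eigenvalues at some interior point. On a small $\nu$-dimensional disc through that point, $f+c\|\mathbf x\|^2$ is concave for some $c>0$. By (5) with $t=1/2$, any $\Phi$ satisfying (4) has

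$$\|\Phi(\mathbf x)-\Phi(\mathbf x')\|\ge\sqrt c\,\|\mathbf x-\mathbf x'\|$$

on the disc. The disc contains $\Omega(\epsilon^{-\nu})$ points at mutual distance at least $\epsilon$, while a bounded subset of $\mathbb R^p$ contains only $O(\epsilon^{-p})$. Hence $\operatorname{rk}f\ge\nu$.

Let $p=\bar\nu(f)$. If $p=0$, then $f$ is convex and Lipschitz, and so has rank zero. Otherwise, fix $\mathbf x^0\in X$. Let the rows of $\mathbf B\in\mathbb R^{p\times n}$ be orthonormal eigenvectors for the $p$ smallest eigenvalues of $\nabla^2f(\mathbf x^0)$. The other eigenvalues are positive. For large $\lambda$, the function $f(\mathbf x)+\lambda\|\mathbf B\mathbf x\|^2$ is therefore convex on a ball around $\mathbf x^0$. On that ball, (4) holds with $\Phi(\mathbf x)=\sqrt\lambda\,\mathbf B\mathbf x$. Finitely many such balls cover $X$, and Lemma 5.3 gives $\operatorname{rk}f\le p$.

Since $X$ is compact, a sufficiently small $C^2$ perturbation can neither decrease $\nu$ nor increase $\bar\nu$. So the condition $\nu=\bar\nu$ is open. It holds for $f-t\|\mathbf x\|^2$ for all small $t>0$, and is therefore dense. □

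In particular, $-\|\mathbf x\|^2$ has rank $n$. Together with Corollary 2.2 and Theorems 3.3, 4.3 and 5.2, this completes Table 1.

### 5.3 Comparison with other measures of nonconvexity

The rank can be much smaller than the number of linear forms needed in the original variables. Let $f(\mathbf x)=-\exp(-\|\mathbf x\|^2/2)$ on the ball $\|\mathbf x\|\le2$. Its Hessian is a positive multiple of $\mathbf I-\mathbf x\mathbf x^{\mathsf T}$, so Theorem 5.4 gives $\operatorname{rk}f=1$. However, $f$ is not convex on any diameter. Every representation $g_0(\mathbf x)-h(\mathbf B\mathbf x)$ with $g_0$ convex thus requires $\mathbf B$ to have rank $n$.

On the other hand, for degenerate functions the rank can be much larger than the number of negative eigenvalues.

**Proposition 5.5** *For every $d\ge1$, there is a quartic polynomial $f$ on a convex body such that $\nu(f)\le2$ and $\operatorname{rk}f\ge d/2$.*

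*Proof* The variables are a vector $\mathbf u\in\mathbb R^d$ and a symmetric $d\times d$ matrix $\mathbf Z$. Let

$$X=\{(\mathbf u,\mathbf Z)\mid\mathbf u\mathbf u^{\mathsf T}\preceq\mathbf Z\preceq\mathbf I\},\qquad \mathbf T=\mathbf Z-\mathbf u\mathbf u^{\mathsf T},\qquad f=2\operatorname{tr}(\mathbf T^2)-(\operatorname{tr}\mathbf T)^2.$$

Along a direction $(\mathbf v,\mathbf W)$, put $\dot{\mathbf T}=\mathbf W-\mathbf u\mathbf v^{\mathsf T}-\mathbf v\mathbf u^{\mathsf T}$. The second derivative of $f$ in this direction is

$$4\operatorname{tr}(\dot{\mathbf T}^2)-2(\operatorname{tr}\dot{\mathbf T})^2+4\,\mathbf v^{\mathsf T}\big((\operatorname{tr}\mathbf T)\mathbf I-2\mathbf T\big)\mathbf v.$$

Since $\mathbf T\succeq0$ on $X$, the matrix $(\operatorname{tr}\mathbf T)\mathbf I-2\mathbf T$ has at most one negative eigenvalue. The second derivative is therefore nonnegative on a subspace of codimension at most two. Hence $\nu(f)\le2$.

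The function $f$ vanishes at the points $(\mathbf u,\mathbf u\mathbf u^{\mathsf T})$ with $\|\mathbf u\|\le1$. At the midpoint of two of them, $\mathbf T=\frac14(\mathbf u-\mathbf u')(\mathbf u-\mathbf u')^{\mathsf T}$, and so $f=\|\mathbf u-\mathbf u'\|^4/16$. By (5), their images under any $\Phi$ satisfying (4) are at distance at least $\|\mathbf u-\mathbf u'\|^2/2$. The image of $\Phi$ thus contains $\Omega(\epsilon^{-d})$ points at mutual distance at least $\epsilon^2/2$. Boundedness in $\mathbb R^p$ forces $2p\ge d$. □

When $2\delta(f)$ is an integer, Theorem 5.2 leaves two values for the rank, and both occur. A convex function has rank $2\delta(f)=0$. The function $f_0$ of Section 4 is the lower envelope of the convex functions $f_0(\mathbf c)+L\|\cdot-\mathbf c\|$, $\mathbf c\in[0,1]^n$, where $L$ is its Lipschitz constant. So $\delta(f_0)\le n$, and its rank $2n+1$ equals $2\delta(f_0)+1$. We leave open the problem of finding an entropy condition that separates these two cases.
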